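\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{A simpler NP-completeness proof for Triangle-Free Cut and $5$-colourable Monotone NAE-3SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain proved that Triangle-Free Cut is NP-complete for $5$-colourable graphs of maximum degree at most $8$. We give a simpler proof, which also lowers the degree bound to $7$. It reduces from Monotone 1-in-3SAT with at most three appearances per variable, using one triangle per clause and one edge per variable. We also recover Jain's theorem that $k$-colourable Monotone NAE-3SAT is NP-complete for $k\ge5$, with at most $7$ appearances per variable.
\end{abstract}

\section{Introduction}

NAE-3SAT and 1-in-3SAT are two classical NP-complete variants of SAT \cite{Schaefer}. The Triangle-Free Cut problem asks for a red/blue colouring of the vertices of a graph with no monochromatic triangle, so it looks like a case of the first. Jain \cite{Jain} reduced Monotone NAE-3SAT to it, obtaining NP-completeness for $5$-colourable graphs of maximum degree at most $8$. That proof splits each variable into copies, chains the copies with five-vertex equality gadgets, and extends both the cut and the $5$-colouring over these gadgets. The later proofs of Karpi\'nski \cite{Karpinski} and Shitov \cite{Shitov}, which treat cycles of any fixed length, also start from NAE-3SAT, and use gadgets that force an edge to be cut; see \cite{KP}. Without the colourability restriction, Monotone NAE-3SAT is NP-complete even with four appearances per variable \cite{DD}.

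We put the truth values on edges instead of vertices. A triangle that is cut has \emph{exactly one} uncut side, so it is already a 1-in-3 clause. A variable is then a single edge, joined to the sides that represent it. There is no chain of gadgets and no colouring to extend: the clauses take three colours and the variables take two others. The degree bound, now $7$, comes from starting with the standard three-appearance form of 1-in-3SAT. The bound on appearances in Jain's result on NAE-3SAT takes one short further step.

The ingredients have precedents. That a $K_4$ passes the property of being uncut from an edge to the opposite edge underlies Karpi\'nski's gadget (see \cite[Lemma 3]{KP}), and Jain's gadget is also made of copies of $K_4$. Bok et al.\ \cite{Bok} place the variables of a 1-in-3 clause on the sides of a triangle in a problem about edge colourings. The cycle of implications in Section 4 is the device of Tovey \cite{Tovey}.

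\section{Preliminaries}

An \emph{expression} is a non-empty collection of clauses, each consisting of three distinct unnegated variables. All three problems below are clearly in NP.

\subsection{$k$-colourable Monotone NAE-3SAT}

The graph $G(\psi)$ of an expression $\psi$ has the variables as vertices, two being adjacent when they share a clause.

\begin{definition}
{\bf $k$-colourable Monotone NAE-3SAT} takes an expression $\psi$ with $G(\psi)$ properly $k$-colourable. It asks whether $\psi$ is \emph{NAE-satisfiable}, that is, whether some assignment gives every clause a true and a false variable.
\end{definition}

\subsection{Triangle-Free Cut}

We view a cut as a red/blue colouring of the vertices that uses both colours. A set of vertices is \emph{uncut} if all its members have the same colour.

\begin{definition}
{\bf Triangle-Free Cut} takes a simple graph and asks whether it has a \emph{triangle-free cut}, that is, a cut leaving no triangle uncut.
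\end{definition}

We use two facts about red/blue colourings.
\begin{itemize}
\item[(A)] A triple that is not uncut contains exactly one uncut pair, since it splits as $2+1$.
\item[(B)] If $\{a,b\}$ is uncut, but $\{a,b,c\}$ and $\{a,b,d\}$ are not, then $\{c,d\}$ is uncut, since $c$ and $d$ both have the other colour.
\end{itemize}

\subsection{Monotone 1-in-3SAT}

\begin{definition}
{\bf Monotone 1-in-3SAT} takes an expression and asks whether it is \emph{1-in-3 satisfiable}, that is, whether some assignment gives every clause exactly one true variable.
\end{definition}

This problem is NP-complete \cite{Schaefer}, \cite[LO4]{GJ}, and it is well known to remain so when each variable appears in at most three clauses \cite{Gonzalez,MR}. (For completeness, here is why, using the equality clauses of \cite{MR}. While some $x$ appears more than three times, replace two of its appearances by a new variable $x'$, and add clauses $\{x,p,q\}$ and $\{x',p,q\}$ with $p,q$ new. These can be satisfied exactly when $x=x'$. Each step removes one appearance of $x$, and the new variables appear at most three times.)

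\section{NP-Completeness of Triangle-Free Cut}

\begin{thm}
Triangle-Free Cut is NP-complete for $5$-colourable graphs of maximum degree at most $7$, and hence for those of maximum degree at most $8$.
\end{thm}

\begin{proof}
Let $\phi$ be an expression in which each variable appears at most three times. Build a graph $G$, in polynomial time, by two rules.
\begin{enumerate}
\item For each clause take a triangle on new vertices, and label its three sides with the three variables of the clause.
\item For each variable $x$ take an edge $e_x=\{u_x,v_x\}$ on new vertices, and join both its ends to both ends of every side labelled $x$.
\end{enumerate}
Giving each clause triangle the colours $1,2,3$ and each $e_x$ the colours $4,5$ is a proper $5$-colouring. A vertex of a clause triangle has degree $2+2\cdot2=6$, and an end of $e_x$ has degree at most $1+3\cdot2=7$.

We show that $\phi$ is 1-in-3 satisfiable if and only if $G$ has a triangle-free cut.

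\subsection{1-in-3 satisfiability implies a triangle-free cut}

Take a 1-in-3 assignment. In each clause triangle, make the ends of the side with the true label red and the third vertex blue. Make every $u_x$ blue, and make $v_x$ blue if $x$ is true and red otherwise. Both colours occur in every clause triangle.

Any other triangle contains an end of some $e_x$. It therefore lies in $e_x\cup f$ for a single side $f$ labelled $x$, because different sides labelled $x$ are disjoint and have no edges between them. If $x$ is true, then $f$ is red and $e_x$ is blue. If $x$ is false, each has one end of each colour. So $e_x\cup f$ has two vertices of each colour, and contains no uncut triangle.

\subsection{A triangle-free cut implies 1-in-3 satisfiability}

Take a triangle-free cut, and set $x$ to true exactly when $e_x$ is uncut. If a side $f$ is labelled $x$, then $e_x\cup f$ induces a $K_4$. By (B), applied in both directions, $f$ is uncut exactly when $x$ is true. By (A), every clause has exactly one true variable.
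\end{proof}

\section{NP-Completeness of $k$-colourable Monotone NAE-3SAT}

As in \cite{Jain}, we read the triangles of $G$ as clauses. Since $u_x$ and $v_x$ may lie in nine triangles, we share their triangles among copies of $e_x$.

\begin{thm}
For every $k\ge5$, $k$-colourable Monotone NAE-3SAT is NP-complete, even when each variable appears in at most $7$ clauses.
\end{thm}

\begin{proof}
Let $\phi$ and $G$ be as above. For each $x$, order the sides labelled $x$ cyclically, and let $f^+$ be the successor of $f$ (so $f^+=f$ if $x$ appears once). For each side $f$ take new variables $u_f,v_f$. Let $\psi$ consist of the vertex sets of the clause triangles together with, for each side $f=\{a,b\}$ with $f^+=\{c,d\}$, the clauses
\[
\{a,b,u_f\},\quad \{a,b,v_f\},\quad \{u_f,v_f,c\},\quad \{u_f,v_f,d\}.
\]
Each $u_f$ and $v_f$ appears three times. A vertex of a clause triangle lies on two sides, so it appears $1+2(2+1)=7$ times.

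Sending $u_f,v_f$ to $u_x,v_x$, where $x$ is the label of $f$, maps each clause of $\psi$ onto a triangle of $G$. So the $5$-colouring of $G$ pulls back to a proper $5$-colouring of $G(\psi)$. Likewise, if $\phi$ is 1-in-3 satisfiable, then a triangle-free cut of $G$ pulls back to an NAE-satisfying assignment of $\psi$.

Conversely, view an NAE-satisfying assignment of $\psi$ as a red/blue colouring. By (B), if $f$ is uncut then so is $\{u_f,v_f\}$, and then so is $f^+$. Hence all or none of the sides labelled $x$ are uncut. Set $x$ to true in the first case and false in the second. By (A), this is a 1-in-3 assignment of $\phi$.
\end{proof}

Theorem 2 also holds for Jain's variant of $G(\psi)$, which has an extra vertex for each clause, joined to its variables. These vertices have degree $3$, so the $5$-colouring extends to them.

\section{Conclusion}

Both theorems of \cite{Jain} follow from (A) and (B) once a triangle is read as a 1-in-3 clause on its sides. Five colours are needed in both: as Jain noted, grouping the classes of a proper $4$-colouring into two pairs leaves no triangle uncut. The search problems for $k=3$ and $k=4$ raised in \cite{Jain} are not addressed here.

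\end{document}
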